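# On the number of cases needed to characterize the pseudoconvexity of a quadratic fractional function on the nonnegative orthant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini and Martein studied the pseudoconvexity on $\mathbb R^n_+$ of a quadratic function divided by an affine one, and expressed it through inequalities on the data for $n\le 3$. We determine how long such a characterization must be in dimension $n$. A *case* is a finite system of polynomial sign conditions, of any degree, on the data and on the auxiliary quantities of Cambini and Martein. Under their standing assumptions, $2^{n+2}+2$ cases suffice and $2^{n-O(\sqrt n)}$ are necessary. The least number is still $2^{(1+o(1))n}$ if the polynomials may also involve arbitrary semialgebraic functions of the restrictions to faces of dimension $o(n)$. With the same sign conditions, criteria of bounded logical depth have superpolynomial size. The lower bounds extend to the copositivity of matrices with one negative eigenvalue.

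**KeyWords** Generalized convexity, quadratic fractional functions, copositive matrices, lower bounds.

**2020 Mathematics Subject Classification** 26B25, 90C32, 14P10, 68Q17.

## 1 Introduction

The pseudoconvex members of a class of functions are usually described by a theorem of the form "$f$ is pseudoconvex if and only if one of the following conditions holds", each condition being a system of inequalities on the data. Such theorems are known for quadratic functions on $\mathbb R^n_+$ (Martos [14], Cottle and Ferland [7]) and for quadratic fractional functions on the half-space where the denominator is positive (Cambini, Crouzeix and Martein [3]). In both settings the number of cases does not depend on $n$.

Cambini and Martein [4] considered quadratic fractional functions on $\mathbb R^n_+$. Their list is also short, but two of its items ask that a quadratic function with one negative eigenvalue be nonnegative on the orthant. They located the minimum of this function on faces of lower dimension, derived inequalities on the data for $n\le3$, and pointed out the difficulty of the general case.

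The remaining requirement is well understood algorithmically. Copositivity with one negative eigenvalue reduces to two convex programs (Jargalsaikhan [12], Cui, Chang, Hong and Pang [9]) and can be decided exactly in polynomial time (see Chen and Xia [5]). There is also the criterion of Cottle, Habetler and Lemke [8], with one condition for each principal submatrix.

These results leave open whether better chosen inequalities could give a short list. Topological lower bounds such as those in [11] do not settle the question, since they charge for arithmetic operations, while a single case may contain any number of inequalities of any degree. We prove that no short list exists and we find the exact exponential rate. No hypothesis from complexity theory is used. To our knowledge, no superpolynomial lower bound of this kind was known for pseudoconvexity or for copositivity.

Section 2 defines the criteria under consideration, and Section 3 gives one with $2^{n+2}+2$ cases. Section 4 proves a lower bound for weighted threshold conditions, from which the main result is derived in Section 5. Section 6 deals with copositive matrices and with criteria that use analytic functions.

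## 2 Criteria for pseudoconvexity on the nonnegative orthant

Let
$$f(x)=\frac{\frac12x^TQx+q^Tx+q_0}{d^Tx+d_0},$$
with $Q$ symmetric of order $n$. We identify $f$ with its data $(Q,q,q_0,d,d_0)$. The number of negative eigenvalues of $Q$ is $\nu_-(Q)$, and inequalities between vectors or matrices are entrywise.

We work in the class $\mathcal F_n$ given by the assumptions of [4]:
$$\nu_-(Q)=1,\qquad q,d\in\operatorname{range}Q,\qquad d\in\mathbb R^n_+\setminus\{0\},\qquad d_0>0 .$$
Let $s$ and $\bar x$ be the solutions of least norm of $Qs=-q$ and $Q\bar x=d$. Let $\alpha_1\le\alpha_2$ be the smallest and the largest real root of
$$d^T\bar x\,\alpha^2+2(d^Ts+d_0)\alpha+s^TQs-2q_0=0. \tag{2.1}$$
We set $\alpha_1=\alpha_2=0$ if there are no roots or infinitely many. Put
$$\Delta=(d^Ts+d_0)^2-d^T\bar x\,(s^TQs-2q_0),$$
$$g(x)=x^TQx+2(q-\alpha_2d)^Tx+2(q_0-\alpha_2d_0),$$
and consider the two properties

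- (N) $\;Q\le0$, $\;q-\alpha_1d\le0$, $\;q-\alpha_1d\ne0$, $\;q_0-\alpha_1d_0\le0$;
- (P) $\;g(x)\ge0$ for every $x\in\mathbb R^n_+$.

In this notation, Theorem 3.3 of [4] reads as follows.

**Theorem 2.1 (Cambini and Martein)** *A function $f\in\mathcal F_n$ is pseudoconvex on $\mathbb R^n_+$ exactly when it satisfies at least one of:*

*i) $d^T\bar x=0$, $d^Ts+d_0=0$, $s^TQs\le 2q_0$;*

*ii) $d^T\bar x<0$, $\Delta\le0$;*

*iii) $d^T\bar x=0$, $d^Ts+d_0>0$, and* (N);

*iv) $d^T\bar x<0$, $\Delta>0$, and* (N);

*v) $d^T\bar x=0$, $d^Ts+d_0<0$, and* (P);

*vi) $d^T\bar x<0$, $\Delta>0$, and* (P).

To make (P) explicit for $n=3$, Section 5 of [4] uses square roots of diagonal entries, a maximum over a sign-dependent index set, and a condition on two-dimensional faces. The next definition allows all these devices.

For $K\subseteq\{1,\dots,n\}$ let
$$f_K=(Q_{KK},\,q_K,\,q_0,\,d_K,\,d_0,\,\alpha_1,\,\alpha_2).$$
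This tuple consists of the data of $f$ restricted to the face indexed by $K$, together with the two roots computed from the whole of $f$.

**Definition 2.1** Let $0\le k\le n$.

- A *face quantity of order $k$* is a number $\varphi(f_K)$, where $|K|=k$ and $\varphi$ is any real-valued semialgebraic function on the space of such tuples, possibly discontinuous.
- A *test of order $k$* is a sign condition $P>0$, $P\ge0$, $P=0$ or $P\ne0$. Here $P$ is a real polynomial in the data, in the entries of $s$ and $\bar x$, and in finitely many face quantities of order $k$, which may come from different faces.
- A *criterion of order $k$* is a finite combination of such tests, by conjunctions and disjunctions, which is true at $f\in\mathcal F_n$ exactly when $f$ is pseudoconvex on $\mathbb R^n_+$.

The roots $\alpha_1,\alpha_2$ are face quantities of every order. The numbers $\sqrt{|q_{ii}|}$ and $\max\{q_i-\alpha_2d_i,0\}$ have order 1. A test of order $k$ may use the eigenvalues of all principal submatrices of order $k$, and the exact minimum of $g$, when finite, on every $k$-dimensional face.

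A *case* is a finite conjunction of tests and a *clause* is a finite disjunction of tests. The negation of a test is a test, so the implications in Theorem 5.1 of [4] are clauses. We denote by

- $N(n,k)$ the least number of cases whose disjunction is a criterion of order $k$;
- $N^*(n,k)$ the least number of clauses whose conjunction is a criterion of order $k$.

Neither number counts the tests or their degrees. For a general criterion, conjunctions and disjunctions may have any number of arguments. Its *depth* is the number of nested levels of these connectives, and its *size* is the total number of tests and connectives.

## 3 A criterion in every dimension

We first express (P) through the data, by listing the bases of a convex program of the kind used in [9, 12]. Set $\hat x=s+\alpha_2\bar x$ and
$$M=\begin{pmatrix}Q&q-\alpha_2d\\(q-\alpha_2d)^T&2(q_0-\alpha_2d_0)\end{pmatrix},\qquad e=\begin{pmatrix}d\\-d^T\hat x\end{pmatrix}.$$
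By homogeneity and continuity, (P) means that $M$ is copositive, that is, $v^TMv\ge0$ for all $v\ge0$.

For a nonempty $I\subseteq\{1,\dots,n+1\}$, let $C(I)$ be the following condition: the square system
$$M_{II}u_I=\lambda e_I,\qquad e_I^Tu_I=1 \tag{3.1}$$
in the unknowns $(u_I,\lambda)$ is nonsingular, and its solution, with $u_i=0$ for $i\notin I$, satisfies $\lambda\ge0$ and $Mu\ge\lambda e$.

**Theorem 3.1** *Let $f\in\mathcal F_n$ satisfy the first two conditions of v) or of vi). Then* (P) *holds if and only if $C(I)$ holds for some $I$.*

**Proof** In both situations $\alpha_2$ solves (2.1) and $d^T\hat x+d_0=-\sqrt\Delta<0$. Hence $e\ge0$ and $e_{n+1}>0$. For $v=(x,t)$, equation (2.1) gives
$$v^TMv=(x-t\hat x)^TQ(x-t\hat x),\qquad e^Tv=d^T(x-t\hat x). \tag{3.2}$$

We claim that $Q$ is positive semidefinite on $d^\perp$. Suppose that $d^Ty=0$ and $y^TQy<0$. Since $\nu_-(Q)=1$, the matrix $Q$ is positive semidefinite on $Y=\{x:y^TQx=0\}$. We have $\bar x\in Y$ and $\bar x^TQ\bar x\le0$, so $\bar x$ is $Q$-orthogonal to all of $Y$, as well as to $y$. This gives $d=Q\bar x=0$, a contradiction. By (3.2), $M$ is therefore positive semidefinite on $e^\perp$.

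Assume $C(I)$, so that $u^TMu=\lambda$. For $v\ge0$ put $t=e^Tv\ge0$. Then
$$0\le(v-tu)^TM(v-tu)=v^TMv-2t\,v^TMu+t^2\lambda\le v^TMv-t^2\lambda ,$$
and $M$ is copositive.

Conversely, let $M$ be copositive. By the Frank–Wolfe theorem [10], $u^TMu$ attains its minimum $\lambda\ge0$ on $\{u\ge0:e^Tu=1\}$. Choose a minimizer $u$ with minimal support $I$. The Karush–Kuhn–Tucker conditions give (3.1) and $Mu\ge\lambda e$.

To prove nonsingularity, let $v$ be supported in $I$, with $M_{II}v_I=\lambda'e_I$ and $e^Tv=0$. Then $v^TMv=v^TMu=0$. If $v\ne0$, moving from $u$ along $v$ or $-v$ produces a minimizer with smaller support. Thus $v=0$, and $\lambda'=0$ because $e_I\ne0$. □

**Corollary 3.1** *For every $k$ we have $N(n,k)\le2^{n+2}+2$ and $N^*(n,k)=O(n^22^n)$.*

**Proof** After multiplication by the square of the determinant of (3.1), the inequalities in $C(I)$ become tests of order 0. So $C(I)$ is a case. Items i)–iv) of Theorem 2.1 are cases too, since $q-\alpha_1d\neq0$ means $\|q-\alpha_1d\|^2>0$. The total is $4+2(2^{n+1}-1)$.

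By [8], a symmetric matrix is copositive if and only if none of its principal submatrices has a negative determinant and a nonnegative adjugate. Hence (P) is a conjunction of $2^{n+1}-1$ clauses, while (N) is a conjunction of $O(n^2)$ tests. By distributivity, Theorem 2.1 is a conjunction of a bounded number of disjunctions, each containing (N) and (P) at most once. Expanding these two properties gives the second bound. □

**Example 3.1** In Example 4.1 of [4] we have $d^T\bar x=0$, $d^Ts+d_0=-1$, $\alpha_2=0$ and $e=(2,0,0,0,4)^T$. The first column of $M$ is $(3,1,0,1,14)^T$. For $I=\{1\}$ we find $u_1=\frac12$, $\lambda=\frac34$ and $Mu-\lambda e=(0,\frac12,0,\frac12,4)^T$. Thus $C(\{1\})$ holds and the function is pseudoconvex on $\mathbb R^4_+$.

**Remark 3.1** Face quantities of high order do shorten the list: $N(n,n-1)\le6$. Indeed, under the assumptions of Theorem 3.1, let $g(x)<0$ with $x\ge0$. By (3.2), $g$ is negative on the segment $[x,\hat x)$. Since $d^T\hat x<0$, this segment meets a facet of the orthant. So (P) holds exactly when $g$ is nonnegative on every facet, which is a conjunction of $n$ tests of order $n-1$.

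## 4 On the description of threshold conditions

Let $m\ge1$ and $V=(0,\infty)^{m+1}$. We write the points of $V$ as $v=(w,\theta)$ with $w\in\mathbb R^m$. For $z\in\mathbb R^m$ with nonzero entries, define $\xi(z)\in\{0,1\}^m$ by $\xi_i(z)=1$ if and only if $z_i<0$.

**Definition 4.1** Consider a finite combination, by conjunctions and disjunctions, of sign conditions on functions $h(z,v)$ which are real analytic on a neighbourhood of $\{0\}\times V$. We call it a *threshold formula in $m$ signs* if, for each $v\in V$ and all sufficiently small $z$ with nonzero entries, it is true exactly when
$$w^T\xi(z)\ge\theta .$$

Cases, clauses, depth and size are defined as before. When speaking of subspaces and cosets we identify $\{0,1\}^m$ with $\mathbb F_2^m$. The product $w^T\xi$ is always computed in $\mathbb R$.

The first lemma is an elementary form of the fan argument of real algebraic geometry, which Bröcker used to study the number of inequalities and of basic pieces needed to describe a set (see [1]). Fix positive numbers $\kappa_1,\dots,\kappa_m$ that are linearly independent over $\mathbb Q$, and let
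$$z(\xi,t)=\big((-1)^{\xi_1}t^{\kappa_1},\dots,(-1)^{\xi_m}t^{\kappa_m}\big),\qquad t>0 .$$

**Lemma 4.1** *Given a threshold formula, there are a dense set $V'\subseteq V$ and, for each of its sign conditions $T$, a subspace $L_T\subseteq\mathbb F_2^m$ of codimension at most one, with the following property. For every $v\in V'$ and all sufficiently small $t>0$, the set of those $\xi$ for which $T$ holds at $(z(\xi,t),v)$ is empty or is a coset of $L_T$. The subspace $L_T$ does not depend on $v$.*

**Proof** Let $T$ be a condition on $h$. Expand $h(z,v)=\sum_{\beta\in\mathbb N^m}h_\beta(v)z^\beta$, where each $h_\beta$ is analytic on $V$. If all the $h_\beta$ vanish identically, then $h(\cdot,v)=0$ near the origin, and we take $L_T=\mathbb F_2^m$.

Otherwise, note that $\beta\mapsto\kappa^T\beta$ is injective and has finite sublevel sets. So there is a unique $\beta$ minimizing $\kappa^T\beta$ subject to $h_\beta\not\equiv0$. Since $V$ is connected, $h_\beta\ne0$ on an open dense subset of $V$. For $v$ in this subset, the absolute convergence of the series gives
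$$h(z(\xi,t),v)=(-1)^{\beta^T\xi}\,h_\beta(v)\,t^{\kappa^T\beta}\,(1+o(1))\qquad(t\to0).$$
If $T$ is $h>0$ or $h\ge0$, take $L_T=\{\xi:\beta^T\xi\text{ is even}\}$. If $T$ is $h=0$ or $h\ne0$, take $L_T=\mathbb F_2^m$. Finally, let $V'$ be the intersection of the finitely many open dense sets obtained. □

A list of cases thus yields a covering of a threshold set by cosets. Such coverings were studied by Cohen and Shinkar [6], who showed that $(3/2)^m$ cosets suffice, up to a polynomial factor, for every symmetric Boolean function. Equal weights therefore cannot give the base 2.

We will use the fact that the subspaces in Lemma 4.1 are fixed before the weights are chosen. The weights come from the following variant of the isolation lemma of Mulmuley, Vazirani and Vazirani [15].

**Lemma 4.2** *Let $\mathcal H$ be a family of at most $4^m$ nonempty subsets of $\{0,1\}^m$. Put $r=\lfloor\sqrt{2m}\rfloor+1$ and $W=m2^r$. There is $w\in\{1,\dots,W\}^m$ such that $w^T\xi$ has at most $2^{r-1}$ minimizers on each $H\in\mathcal H$.*

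**Proof** Choose $w$ uniformly at random and fix $H$. An affine subspace of $\mathbb R^m$ of dimension $j$ projects bijectively onto some $j$ coordinates, so it contains at most $2^j$ points of $\{0,1\}^m$. Hence, if there are more than $2^{r-1}$ minimizers, there is a set $R$ of $r$ coordinates such that the projections of the minimizers affinely span $\mathbb R^R$.

Fix $R$ and the weights outside $R$. For $a\in\mathbb R^R$, let $P_a\subseteq[0,1]^R$ be the convex hull of the projections of the minimizers when $w_R=a$. If $\xi$ is a minimizer for $a$ and $\xi'$ is a minimizer for $a'$, adding the two optimality inequalities gives
$$(a-a')^T(\xi_R-\xi'_R)\le0 .$$
For $a\ne a'$, the polytopes $P_a$ and $P_{a'}$ are thus weakly separated by a hyperplane, and their interiors are disjoint. A full-dimensional polytope with integer vertices has volume at least $1/r!$. Therefore $P_a$ is full-dimensional for at most $r!$ values of $a$.

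The probability that $H$ has more than $2^{r-1}$ minimizers is consequently at most
$$\binom mr\frac{r!}{W^r}\le\Big(\frac mW\Big)^r=2^{-r^2}<4^{-m}.$$
The sum of these probabilities over $\mathcal H$ is less than 1. □

From now on let
$$B(m)=\frac{2^{\,m-2\sqrt{2m}}}{4m^2}.$$

**Theorem 4.1** *i) If a threshold formula in $m$ signs is a disjunction of $N$ cases or a conjunction of $N$ clauses, then $N\ge B(m)$.*

*ii) For fixed $D$, a threshold formula in $m$ signs of depth $D$ has size $2^{\Omega(m^{1/(2D+2)})}$.*

**Proof** i) We may assume $N\le2^m$. Consider first a disjunction of cases. Let $L_j$ be the intersection of the subspaces $L_T$ over the conditions $T$ of the $j$-th case. For $v\in V'$ and small $t$, the set of those $\xi$ for which this case holds at $(z(\xi,t),v)$ is empty or is a coset of $L_j$.

The family $\mathcal H$ of all cosets of $L_1,\dots,L_N$ has at most $4^m$ members. Choose $w$ by Lemma 4.2. For $\xi\ne0$ we have $w^T\xi\in\{1,\dots,mW\}$. So, for some integer $\rho\ge1$, the set $E=\{\xi:w^T\xi=\rho\}$ has at least $2^{m-1}/(mW)$ elements.

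Choose $v\in V'$ so close to $(w,\rho-\frac12)$ that it defines the same threshold set, namely $S=\{\xi:w^T\xi\ge\rho\}$. For small $t$, the formula represents $S$ as a union of at most $N$ members of $\mathcal H$. If $H$ is one of them, then $H\subseteq S$, so every point of $H\cap E$ minimizes $w^T\xi$ on $H$. Hence $|H\cap E|\le2^{r-1}$, and
$$N\ge\frac{2^{m-1}}{mW\,2^{r-1}}=\frac{2^{m-2r}}{m^2}\ge B(m).$$

For a conjunction of $N$ clauses, apply the same construction to its negation, which is a disjunction of $N$ cases, and take $v$ close to $(w,\rho+\frac12)$. The cosets now have union $\{\xi:w^T\xi\le\rho\}$, and the points of $H\cap E$ are maximizers on $H$. The map $\xi\mapsto\mathbf 1-\xi$, where $\mathbf 1=(1,\dots,1)^T$, sends them to minimizers on the coset $H+\mathbf 1\in\mathcal H$. Again $|H\cap E|\le2^{r-1}$, and the same bound follows.

ii) Take $v\in V'$ close to $(\mathbf 1,\lfloor m/2\rfloor+\frac12)$ and $t$ small. By Lemma 4.1, each sign condition becomes a constant, a parity of some of the bits $\xi_i$, or the negation of a parity. We obtain a circuit of depth $D+1$ that computes the majority of $m$ bits, with size at most a constant times that of the formula.

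By the Razborov–Smolensky theorem [16, 17] (see [13, Chapter 12]), a circuit of fixed depth $D'$ with negations and with AND, OR and parity gates of unbounded fan-in needs $2^{\Omega(m^{1/(2D')})}$ gates to compute majority. This gives ii). □

## 5 The lower bound for quadratic fractional functions

We now construct functions whose pseudoconvexity is a threshold condition, and along which all the face quantities of a given criterion vary analytically.

Let $0\le k\le n-4$ and $m=n-k-3$. Write
$$x=(y,\eta,u)\in\mathbb R^m\times\mathbb R\times\mathbb R^{k+2}.$$
Let $\omega$ be a parameter consisting of a vector $d\in\mathbb R^n$, three real numbers $d_0,\tau,\gamma$, and $k+1$ affine functions $\mu_1,\dots,\mu_{k+1}$ on $\mathbb R^n$. Put
$$\ell(x)=d^Tx+d_0,\qquad\sigma(x)=\ell(x)+\tau .$$
We call $\omega$ *admissible* if $d_0$, $\tau$ and all the entries of $d$ are positive, and if the square system in $u$
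$$\mu_1(0,0,u)=\dots=\mu_{k+1}(0,0,u)=0,\qquad\sigma(0,0,u)=1 \tag{5.1}$$
is nonsingular and has a strictly positive solution.

The admissible parameters form an open set. It is nonempty: take positive $d,d_0,\tau$ with $d_0+\tau<1$, choose a strictly positive $u^*$ with $\sigma(0,0,u^*)=1$, and let $\mu_j=u_j-u_j^*$.

For $a,b\in\mathbb R^m$ and $c\ge0$ define
$$G=\sum_{i=1}^m(a_iy_i-b_i\sigma)^2+(\eta+\sigma)^2+\sum_{j=1}^{k+1}\mu_j^2-(1+c)\sigma^2,\qquad f=\frac{\frac12G+\gamma\ell}{\ell}. \tag{5.2}$$

**Lemma 5.1** *Fix an admissible $\omega$. Let $c\ge0$ and let all the $a_i$ be nonzero. The function (5.2) has the following properties.*

*i) $Q$ is nonsingular, $f\in\mathcal F_n$, $d^T\bar x<0$, $\Delta>0$, and*
$$\alpha_1=\gamma-2\tau(1+c),\qquad\alpha_2=\gamma,\qquad g=G .$$

*ii) The entries of $s$ and $\bar x$ are polynomials in $b_1/a_1,\dots,b_m/a_m$ and $1/(1+c)$.*

*iii) There is $\varepsilon>0$, depending only on $\omega$, such that, if $c<\varepsilon$ and $|b_i/a_i|<\varepsilon$ for all $i$, then the pseudoconvexity of $f$ on $\mathbb R^n_+$ and property* (P) *are both equivalent to*
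$$\sum_{i:\,a_ib_i<0}b_i^2\ge c. \tag{5.3}$$

**Proof** The $n$ affine functions squared in (5.2) have independent linear parts. Indeed, if all these linear parts vanish at $x$, then $d^Tx=0$, hence $y=0$ and $\eta=0$, and finally $u=0$ because (5.1) is nonsingular. As $x^TQx$ is the quadratic part of $G$, the matrix $Q$ is nonsingular and $\nu_-(Q)=1$.

The common zero $x^0$ of the $n$ affine functions is given by $y=0$, $\eta=0$, $\sigma=0$ and $\mu_j=0$ for all $j$. It depends only on $\omega$. We have $G(x)=(x-x^0)^TQ(x-x^0)$, so that
$$s=x^0-\gamma\bar x,\qquad 2q_0=(x^0)^TQx^0+2\gamma d_0,\qquad\ell(x^0)=-\tau. \tag{5.4}$$

By (5.2), the solution of $Q\bar x=d$ is the vector which annihilates the first $n-1$ linear parts and satisfies $d^T\bar x=-1/(1+c)$. Its first components are
$$\bar y_i=-\frac{b_i}{a_i(1+c)},\qquad\bar\eta=\frac1{1+c}.$$
The remaining ones are fixed linear combinations of these, obtained by inverting the matrix of (5.1). Together with (5.4), this proves ii).

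Substituting (5.4) into (2.1) gives
$$-\frac{(\alpha-\gamma)^2}{1+c}-2\tau(\alpha-\gamma)=0,$$
which completes the proof of i).

If $d_\eta$ is the coefficient of $\eta$ in $\ell$, the coefficient of $\eta^2$ in $G$ is at least $(1+d_\eta)^2-(1+c)d_\eta^2$. This is positive for small $c$, so (N) fails. By Theorem 2.1, pseudoconvexity is then equivalent to (P).

On the orthant we have $\sigma>0$ and $(\eta+\sigma)^2\ge\sigma^2$. Moreover $(a_iy_i-b_i\sigma)^2\ge b_i^2\sigma^2$ whenever $a_ib_i<0$. Hence
$$G\ge\Big(\sum_{i:\,a_ib_i<0}b_i^2-c\Big)\sigma^2\qquad\text{on }\mathbb R^n_+ .$$
Equality holds at the point where $y_i=\max\{b_i/a_i,0\}$, $\eta=0$, and $u$ is determined by $\mu_1=\dots=\mu_{k+1}=0$, $\sigma=1$. For small $\varepsilon$ this $u$ is close to the solution of (5.1), so the point lies in the orthant. Thus (P) is equivalent to (5.3). □

We can now prove the main result.

**Theorem 5.1** *Let $0\le k\le n-4$ and $m=n-k-3$. Then*
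$$\min\{N(n,k),\,N^*(n,k)\}\ \ge\ \frac{2^{\,m-2\sqrt{2m}}}{4m^2}.$$
*For fixed $D$, every criterion of order $k$ and depth $D$ has size $2^{\Omega(m^{1/(2D+2)})}$. These bounds hold even if the criterion is required to be correct only when $Q$ is nonsingular and all the entries of $d$ are positive.*

**Proof** Fix a criterion of order $k$. For $z\in\mathbb R^m$ and $(w,\theta)\in V$, put $p=(z_1\cdots z_m)^2$ and substitute in (5.2)
$$a_i=\sqrt{w_i}\,z_i,\qquad b_i=\sqrt{w_i}\,p,\qquad c=\theta p^2. \tag{5.5}$$
When the entries of $z$ are nonzero, $b_i/a_i=p/z_i$ is a monomial that tends to zero with $z$, and (5.3) becomes $w^T\xi(z)\ge\theta$. By Lemma 5.1, for admissible $\omega$ and small $z$ with nonzero entries, the criterion is true exactly when this threshold condition holds. In view of Theorem 4.1, it suffices to choose $\omega$ so that every quantity used by the criterion extends analytically to a neighbourhood of $\{0\}\times V$.

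For the data, for $s$ and $\bar x$, and for $\alpha_1,\alpha_2$, this follows from Lemma 5.1, whatever the admissible $\omega$. It remains to deal with the face quantities.

Let $|K|=k$. At $z=0$, the analytic extension of $f_K$ takes a value $\Pi_K(\omega)$ that does not depend on $(w,\theta)$. Its roots are $\alpha_1=\gamma-2\tau$ and $\alpha_2=\gamma$, and twice its numerator is the restriction to the face $K$ of
$$\big[(\eta+\sigma)^2-\sigma^2+2\gamma\ell\big]+\sum_{j=1}^{k+1}\mu_j^2. \tag{5.6}$$
These formulas define a polynomial map $\Pi_K$ on the space of all parameters $\omega$, admissible or not.

We claim that the image of $\Pi_K$ has nonempty interior. The values of $d_K,d_0,\alpha_1,\alpha_2$ can be prescribed freely. They determine $\gamma$ and $\tau$, and hence they determine, continuously, the restriction of the bracket in (5.6). Independently of these values, the restriction of $\sum_j\mu_j^2$ can be any quadratic polynomial in $k$ variables whose homogenized matrix, of order $k+1$, is positive definite. Positive definiteness is an open condition, so the claim follows.

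A semialgebraic function $\varphi$ is analytic outside the zero set of some nonzero polynomial $Z_\varphi$ (see [2]). By the claim, $Z_\varphi\circ\Pi_K$ is a nonzero polynomial in $\omega$. The criterion uses finitely many pairs $(\varphi,K)$, and the admissible set is open and nonempty. We can therefore choose an admissible $\omega$ at which none of these polynomials vanishes.

For this $\omega$, each $\varphi$ is analytic near $\Pi_K(\omega)$. Hence each face quantity extends analytically to a neighbourhood of $\{0\}\times V$. The criterion has become a threshold formula in $m$ signs with the same logical structure, and Theorem 4.1 applies. All the functions used have $Q$ nonsingular and $d$ strictly positive. □

Combining Theorem 5.1 with Corollary 3.1, we obtain the exact exponential rate.

**Corollary 5.1** *i) For every fixed $k$,*
$$2^{\,n-O(\sqrt n)}\le N(n,k)\le2^{n+2}+2 .$$

*ii) If $k=o(n)$, then $N(n,k)$ and $N^*(n,k)$ are both $2^{(1+o(1))n}$.*

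*iii) If $N(n,k)$ or $N^*(n,k)$ is bounded by a polynomial in $n$, then $k\ge n-O(\log n)$.*

**Remark 5.1** Within $\mathcal F_n$, pseudoconvexity on the whole half-space is described by the two cases i) and ii) of Theorem 2.1 (see [3, 4]). The exponential growth is therefore caused by the passage to the orthant. Corollary 5.1 iii) also limits the reduction to faces begun in Theorem 4.2 of [4]: exact minimization on faces can lead to polynomially many cases only if it reaches faces of codimension $O(\log n)$.

**Remark 5.2** The theorem concerns the logical form of a characterization, and is compatible with the polynomial algorithm in [5]. It does not cover tests containing arbitrary nonsmooth functions of all the data, such as a sum over an index set determined by the signs of the entries of $\bar x$. Some restriction of this kind is unavoidable, since $N(n,n)=1$.

## 6 Copositive matrices and analytic criteria

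Theorem 5.1 of [4] describes by clauses the copositive matrices of order 3 with one negative eigenvalue. Our construction also bounds every extension of that result. For a symmetric matrix, a *test of order $k$* now means a sign condition on a polynomial in the entries and in finitely many semialgebraic functions of single principal submatrices of order $k$.

**Theorem 6.1** *Let $1\le k\le n-4$ and $m=n-k-3$. Suppose that a combination of tests of order $k$ characterizes copositivity among the symmetric matrices of order $n$ with exactly one negative eigenvalue. If it is a disjunction of $N$ cases or a conjunction of $N$ clauses, then $N\ge B(m)$. If it has fixed depth $D$, its size is $2^{\Omega(m^{1/(2D+2)})}$.*

**Proof** Use (5.2) and (5.5) with $n-1$ and $k-1$ in place of $n$ and $k$. The value of $m$ is unchanged, and there are $k$ functions $\mu_j$. For $z$ with nonzero entries, the associated matrix $M$ has order $n$, and $\nu_-(M)=1$ by (3.2). By Lemma 5.1, for small $z$ it is copositive exactly when $w^T\xi(z)\ge\theta$.

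The entries of $M$ are analytic in $(z,w,\theta)$, and at $z=0$ they are polynomials in $\omega$ alone. At $z=0$, each principal submatrix of order $k$ is the sum of a matrix independent of the $\mu_j$ and a matrix $\sum_{j=1}^kv_jv_j^T$. Here $v_j\in\mathbb R^k$ lists $k$ of the coefficients of $\mu_j$ and is arbitrary. As $\omega$ varies, the submatrix therefore covers an open set. We choose $\omega$ as in the proof of Theorem 5.1 and apply Theorem 4.1. □

In particular, the $2^n-1$ clauses of the criterion in [8] are optimal, among criteria of fixed order, up to a factor $2^{O(\sqrt n)}$. This remains true when the matrix is known to have one negative eigenvalue.

In the proof of Theorem 5.1, the matrices $Q$ approach a singular matrix. Our last result shows that exponentially many cases are also needed arbitrarily close to a nondegenerate function, even if all analytic functions of the data are allowed.

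**Theorem 6.2** *Let $n\ge7$ and $m'=\lfloor(n-3)/2\rfloor$. There is an interior point $f^0$ of $\mathcal F_n$, with $\det Q\ne0$, $d^T\bar x<0$ and $\Delta>0$, having the following property.*

*Suppose that a finite combination of sign conditions, on functions of the data which are analytic near $f^0$, characterizes pseudoconvexity on $\mathbb R^n_+$ in some neighbourhood of $f^0$. If it is a disjunction of $N$ cases or a conjunction of $N$ clauses, then*
$$N\ge B(m')=2^{\,n/2-O(\sqrt n)}.$$
*If it has fixed depth $D$, its size is $2^{\Omega(n^{1/(2D+2)})}$.*

**Proof** In (5.2) take $k=0$, any admissible $\omega$, and $a=\mathbf 1\in\mathbb R^{n-3}$. Let $f^0$ correspond to $b=0$ and $c=0$. It has the stated nondegeneracy properties by Lemma 5.1 i), and it is interior to $\mathcal F_n$ because $Q$ is nonsingular and $d$ is strictly positive.

For $z\in\mathbb R^{m'}$ and $(w,\theta)\in(0,\infty)^{m'+1}$, put $p=(z_1\cdots z_{m'})^2$ and
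$$b_i=z_i+w_i\frac p{z_i},\qquad b_{m'+i}=-z_i+w_i\frac p{z_i}\quad(1\le i\le m'),\qquad c=\sum_{i=1}^{m'}b_{m'+i}^2+4\theta p .$$
If $n-3$ is odd, the last entry of $b$ is zero. The data of $f$ are polynomials in $(z,w,\theta)$ and reduce to those of $f^0$ at $z=0$.

Let $z$ be small, with nonzero entries. Since $m'\ge2$, each $p/z_i^2$ is small. So $b_i$ has the sign of $z_i$, and $b_{m'+i}$ has the opposite sign. As $b_i^2-b_{m'+i}^2=4w_ip$, we get
$$\sum_{j:\,b_j<0}b_j^2-c=4p\,\big(w^T\xi(z)-\theta\big).$$
By Lemma 5.1 iii), the given combination becomes a threshold formula in $m'$ signs, and Theorem 4.1 applies. □

**Remark 6.1** The base 2 in Corollary 5.1 is exact. We do not know whether the base $\sqrt2$ in Theorem 6.2 is exact, and we do not claim that the exponents in the bounds for fixed depth are sharp.
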